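\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KC}{\mathsf{C}}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title{Repeated Games with a Public Signal and a Finite-Capacity Encoder: When Is the Utility Region Computable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite game with $K\geq2$ players is repeated. After each stage the players see one public signal, which is a deterministic function of their actions, and an encoder who sees the actions broadcasts $C_0<\infty$ bits per stage. We determine all pairs $(K,C_0)$ for which the region of uniform Nash equilibrium utilities can be computed from the game to a prescribed accuracy. This is possible if and only if $K=2$ and $C_0>0$. With three players, the punishment level is uncomputable at every finite capacity. With two players and no encoder, the result also covers long finite horizons and discount factors close to one. The main tool is a coding theorem for an erasure problem, whose converse tolerates a prescribed rate of arbitrary side communication. It allows a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
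\end{abstract}

\section{Introduction}

The folk theorem \cite{AS} describes the equilibrium utilities of a long-run game with observed actions: they are the feasible vectors that give every player at least his min-max level. When the players observe only signals, several related sets have been characterized. Lehrer \cite{Leh92} treated correlated equilibria of two-player games, and Renault and Tomala \cite{RT04} treated communication equilibria. For public signals, Tomala \cite{Tom} treated pure equilibria, and Fudenberg and Levine \cite{FL} treated perfect public equilibria. No general characterization is known for Nash equilibria; see the survey \cite{RT11}. One obstacle is that players can use past signals to correlate their actions \cite{Leh91}. Gossner and Tomala \cite{GT} measured this correlation by entropies and obtained a min-max formula for one class of signals. Valizadeh and Gohari \cite{VG} solved a related case.

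Le Treust and Lasaulce \cite{LL,LLprice,LL13} approached the problem through source coding. They add an encoder who sees the actions and describes them to the players over a link of limited capacity, with a code that tolerates one deviating player. A stated aim of \cite{LL} is to characterize utility regions of games with signals, and its examples use one signal common to all players. The folk theorem of \cite{LL13} gives an inner bound on the equilibrium region of the assisted game.

We ask whether this region can be determined, and we answer for every number of players and every finite capacity. With two players and positive capacity, it is the folk theorem polygon, by a simple argument. In every other case no algorithm can approximate it, so it has no single-letter formula with computable cardinality bounds. This holds already for a single deterministic public signal. The case of two players and zero capacity is the classical problem without an encoder. The action sets are part of the input, and our games are specially constructed; we make no claim about generic games.

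Undecidability is known for control problems with a hidden state \cite{MHC} and for network coding \cite{Li}. Our games have no state and only two or three players. We reduce from the subgroup tests of \cite{BCLV,BCV}. These tests were used in \cite{QC} to show that quantum capacity is uncomputable. The idea of letting the positions of a long block carry an unknown finite group action, recovered from nearly optimal prediction, appears there. Gaussian networks are treated in \cite{GN}.

Two further difficulties arise in games. The encoder sees all actions and may help the players in any way, so the converse must tolerate a positive rate of arbitrary help. Also, a deterministic public signal provides neither noise nor private channels. The players must supply both, and their incentives must force them to do so faithfully.

\section{Main technical result}

\subsection{Definitions and closest existing results}

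Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. The symbol $O(\cdot)$ hides absolute constants, which may be built into our algorithms. A bar denotes the expected average of a stage quantity over the first $n$ stages.

\begin{definition}
A game $\Gamma$ consists of finite action sets $\mc A_1,\dots,\mc A_K$, integer utilities $u_k$ on $\mc A=\prod_k\mc A_k$, and a map $\daleth$ from $\mc A$ to a finite set. At stage $t$ the players act simultaneously, and the signal $\daleth(a_t)$ is announced. An encoder of capacity $C_0$ then broadcasts $\lfloor tC_0\rfloor-\lfloor(t-1)C_0\rfloor$ bits, a possibly random function of the entire past play. A behavior strategy depends on the player's own past actions, the past signals and the past bits. Utilities are not observed, and the encoder is not a player.
\end{definition}

\begin{definition}
A vector $v$ belongs to the utility region $\mc E(\Gamma,C_0)$ if, for every $\epsilon>0$, there are an encoder and a strategy profile which, for all large $n$, give an $\epsilon$-Nash equilibrium of the $n$-stage game with $\|\bar u-v\|_\infty\leq\epsilon$. The region is \emph{computable for} $(K,C_0)$ if an algorithm, given a $K$-player game and a rational $\epsilon>0$, returns a finite set of rational points within Hausdorff distance $\epsilon$ of $\mc E(\Gamma,C_0)$.
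\end{definition}

The closest result on this region is the inner bound of \cite[Theorem 2]{LL13}. It consists of the individually rational convex combinations of the utilities of those mixed profiles that meet a rate constraint. We use neither this bound nor the rate formula of \cite{LL}.

We do use the following result. A \emph{subgroup test} consists of a finite set $\mc W$ of words in the free group on a finite set $\Sigma_0$, and a rational score $\tau_0:2^{\mc W}\to[0,1]$. The value of an action of the free group on a finite set is the mean of $\tau_0(\{w\in\mc W: w\text{ fixes }i\})$ over the points $i$.

\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 1.1]{BCV}}]\label{th:bclv}
An algorithm maps each Turing machine to a subgroup test and a rational $\lambda_0\in(0,1)$ such that the following holds. If the machine halts, some finite action has value $1$. Otherwise every finite action has value at most $1-\lambda_0$.
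\end{theorem}

\subsection{New results}

\begin{theorem}\label{th:main}
Fix $K\geq2$ and $0\leq C_0<\infty$. The utility region is computable for $(K,C_0)$ if and only if $K=2$ and $C_0>0$. In that case it is the polygon of feasible and individually rational utilities.
\end{theorem}

The negative cases follow from two gap theorems.

\begin{theorem}[Three players]\label{th:three}
An algorithm maps a Turing machine and an integer $C\geq0$ to a three-player game with $u_1=u_2=0$ and the following properties.
\begin{enumerate}
\item If the machine halts, players 1 and 2 have strategies that ignore the encoder and ensure $\bar u_3\leq-1$ for all large $n$.
\item Otherwise, against any strategies of players 1 and 2 and any encoder of capacity at most $C$, player 3 can obtain $\bar u_3\geq0$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Two players, no encoder]\label{th:two}
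An algorithm maps a Turing machine to a two-player game with the following properties, for all large horizons and for all discount factors close to $1$ (with normalized utilities).
\begin{enumerate}
\item If the machine halts, one fixed profile is an exact Nash equilibrium with sum utility at least $1$.
\item Otherwise, every $\epsilon$-Nash equilibrium with $\epsilon\leq1$ has sum utility at most $0$.
\end{enumerate}
\end{theorem}

Both theorems rest on one coding problem, which we now describe. Informally, player 2 stores random symbols, and player 1 reads a quarter of them. Later, player 2 displays symbols, and player 1 must predict a quarter of them. We will show that success forces her predictions to follow a permutation of the positions she read. The numbers of symbols read in the different blocks carry labels, which let us test this permutation.

A \emph{test} is a triple $(\Sigma,r,\tau)$ with $2\leq|\Sigma|<\infty$ and $r\geq2$. The function $\tau$ gives a rational score in $[0,1]$ to each family indexed by $\Sigma^r$, and depends only on which entries are equal. Permutations $(\pi_s)_{s\in\Sigma}$ of a finite set act on the right: $i\cdot s=\pi_s(i)$ and $i\cdot su=(i\cdot s)\cdot u$. Their \emph{value} is the mean over $i$ of $\tau((i\cdot u)_{u\in\Sigma^r})$.

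The problem has three integer parameters $\Lambda,m,q$. A \emph{record} is a map to $[\Lambda]$ from the words over $\Sigma$ of length less than $r$, including the empty word. For each $s\in\Sigma$ and each record $d$, choose a different rational point $(a,a')$ with $a^2+a'^2=1/64$ and $0<a<a'$. Let $z(s,d,1),\dots,z(s,d,4)$ be the numbers $\frac14\pm a$ and $\frac14\pm a'$. These \emph{densities} are all distinct, lie in $[\frac18,\frac38]$, and satisfy
\begin{equation}\label{eq:z}
\sum_{j=1}^4z(s,d,j)=1,\qquad\sum_{j=1}^4z(s,d,j)^2=\frac9{32}.
\end{equation}
We take $m$ even, with all $mz(s,d,j)$ integral. Each stage has $M=4|\Sigma|m$ \emph{cells}, divided into blocks $(s,j)$ of $m$ cells. We write $x_S$ for the restriction of a word $x$ to a set $S$, together with $S$ itself. A stage involves the following variables.
\begin{itemize}
\item The \emph{displayed word} $B$ and the \emph{stored word} $X$ belong to $\Z_q^M$.
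\item The \emph{claim} $c$ consists of records $(d_s)_{s\in\Sigma}$, a set $T$ with $mz(s,d_s,j)$ cells in each block $(s,j)$, and a guess of $B_T$. Put $w=1$ if the guess is wrong, and $w=0$ otherwise.
\item The \emph{die} $\xi\in\Xi$ consists of a label $l\in[\Lambda]$ and an ordering of each block.
\item The \emph{public variable} $Z$ belongs to a finite set, which may depend on the stage.
\end{itemize}
The claim and the die define a table by $y(\emptyset)=l$ and $y(su)=d_s(u)$. The \emph{score} of the stage is $\tau((y(u))_{u\in\Sigma^r})$. The \emph{record of the stage} is the restriction $d^*$ of $y$ to words of length less than $r$. The \emph{read set} $E$ consists of the first $mz(s,d^*,j)$ cells of each block $(s,j)$. By \eqref{eq:z}, both $E$ and $T$ have $M/4$ cells.

Let $F_t=(c_t,B_t,\xi_t,X_t,Z_t)$. A superscript $t$ denotes the first $t$ terms of a sequence. The views of the two players are
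\[
\mc H^1_t=(c,\xi,X_E,Z)^t,\qquad\mc H^2_t=(B,X,Z)^t .
\]

\begin{definition}
A law $Q$ of $F^n$ is \emph{isolated} if each stage is generated as follows. First $c_t$ and $B_t$ are drawn independently, with laws that depend only on $\mc H^1_{t-1}$ and $\mc H^2_{t-1}$ respectively. Then $(\xi_t,X_t,Z_t)$ is drawn uniformly, independently of everything before it.
\end{definition}

Put $N=nM$. For an arbitrary law $P$ of $F^n$, define
\[
\Delta=\Big(\frac N4\log q-H\big((B_T)^n\mid Z^n\big)\Big)^+ .
\]
This measures how far the predicted symbols are from having full entropy.

\begin{theorem}[Coding theorem]\label{th:code}
From a test, a rational $\lambda\in(0,1)$ and an integer $R\geq1$, one can compute $\Lambda,m,q$ and the densities so that the following holds.
\begin{enumerate}
\item If some permutations have value $1$, there is an isolated process in which only boundedly many claims are wrong and $\bar\tau$ tends to a limit at least $1-\lambda/16$.
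\item If all permutations have value at most $1-\lambda$, there is $n_0$ such that for all $n\geq n_0$, all laws $P$ and all isolated laws $Q$, with $D=D(P\|Q)$,
\begin{equation}\label{eq:conv}
\bar\tau\leq1-\frac\lambda2+q\,\bar w+\frac{O(1)}R\left(1+\frac Dn+\frac\Delta{n(M+\log q)}\right).
\end{equation}
Here $\bar\tau$, $\bar w$ and $\Delta$ are evaluated under $P$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{th:code}}

We choose the parameters in the following order. Let $\beta=\lambda/(4|\Sigma|^{2r})$, and take $\Lambda$ with $\log\Lambda\geq(6R+2)/\beta$. Choose the densities, and let $\zeta$ be the least distance between two of them. Let $\theta$ be a sufficiently small absolute constant times $\beta\zeta^2/|\Sigma|$. Put $h=\lceil5/\theta\rceil$ and $\eta=\theta/h$. Finally choose $m$, and then $q$, so that
\begin{equation}\label{eq:par}
3hR+\log(m+1)\leq\theta^2m,\qquad\eta\log q\geq R+\log|\Xi| .
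\end{equation}

\subsection{Achievability}

Let $(\pi_s)$ be permutations of $[n_1]$ with value $1$. Divide time into rounds of $n_1$ stages. If $t$ is the $i$th stage of a round other than the first, its \emph{parent} $t\cdot s$ is the $\pi_s(i)$th stage of the preceding round.

The \emph{honest scheme} is as follows. In block $(s,j)$ of stage $t$, player 2 displays what he stored in block $(s,j)$ of stage $t\cdot s$. Player 1 takes $d_s$ to be the record of stage $t\cdot s$, and claims the cells and symbols that she read there. In the first round, $B$ is uniform, the records in the claim are fixed, and $T$ is uniform given these records.

Each stored block is displayed exactly once, and all claims after the first round are right. After $r$ rounds, induction gives $y_t(u)=l_{t\cdot u}$ for all $u\in\Sigma^r$. The score is then $1$ unless two different stages $t\cdot u$ have equal labels. This has probability at most $|\Sigma|^{2r}/\Lambda\leq\lambda/16$. The expected score is eventually periodic, so $\bar\tau$ converges.

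\subsection{Converse}

Fix a string $\omega$ that includes $n$ and the parameters. Let $\KC(a\mid a')$ be the Kolmogorov complexity of $a$ given $(a',\omega)$, divided by $N\log q$. We use the chain rule and submodularity. They hold up to $O(\log(N\log q))$ bits, uniformly in $\omega$ \cite{HRSV}. For large $n$, these errors and the $N$ bits needed to name a subset of $[N]$ are $O(\eta)$ in our units. For $S\subseteq[N]$, write $\|S\|=|S|/N$.

Given $x,b\in\Z_q^N$, call a pair of sets $(S,T)$ \emph{$\epsilon$-matched} if
\[
\KC(b_T\mid x_S)\leq\epsilon\quad\text{and}\quad\KC(x_S\mid b_T)\leq\epsilon .
\]
We then call $T$ a partner of $S$. For $\epsilon\geq\eta$, two facts are immediate. The union of $k$ such pairs is $O(k\epsilon)$-matched. Changing $O(\epsilon N)$ elements of $S$ leaves the pair $O(\epsilon)$-matched.

\begin{lemma}\label{le:rigid}
Let $\epsilon\geq\eta$ and $\KC(x)\geq1-\epsilon$. Suppose that a fraction at least $e^{-\epsilon^2N}$ of the subsets of $[N]$ have an $\epsilon$-matched partner. Then there is a permutation $\psi$ of $[N]$ such that $\|T\triangle\psi^{-1}(S)\|=O(\epsilon)$ for every $\epsilon$-matched pair $(S,T)$.
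\end{lemma}

\begin{IEEEproof}
In this proof, ``matched'' means $O(\epsilon)$-matched, and $\approx$ means equal up to $O(\epsilon)$.

By the bounded differences inequality \cite{McD}, the mean Hamming distance from a uniform set to the given family is at most $\epsilon N$. Hence at least $7/8$ of all sets are matched. In particular some set and its complement are both matched, so $\KC(x\mid b)\approx0$ and $\KC(b)\approx1$. It follows that $\KC(x_S)\approx\|S\|$ and $\KC(b_T)\approx\|T\|$ for all $S,T$. Thus matched sets have sizes $\|S\|\approx\|T\|$.

Let $(S,T)$ and $(S',T')$ be matched. Their union is matched, so inclusion--exclusion gives $\|S\cap S'\|\approx\|T\cap T'\|$. Put $v=b_{T\cap T'}$. Since $v$ is nearly determined by each of $x_S$ and $x_{S'}$, submodularity gives
\begin{align*}
\|S\|+\|S'\|&\approx\KC(x_S,v)+\KC(x_{S'},v)\\
&\geq\KC(x_{S\cup S'})+\KC(x_{S\cap S'},v)-O(\epsilon).
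\end{align*}
Therefore $\KC(v\mid x_{S\cap S'})\approx0$. The sizes agree, so the chain rule gives the reverse relation too. Hence the intersection of two matched pairs is matched, and
\begin{equation}\label{eq:iso}
\|T\triangle T'\|\approx\|S\triangle S'\| .
\end{equation}

For an arbitrary $S$, take $S_1$ uniform and put $S_2=S_1\triangle S^c$. Then
\begin{equation}\label{eq:four}
S=(S_1\cap S_2)\cup(S_1^c\cap S_2^c).
\end{equation}
Each of the four sets is uniform, so all four are matched with probability at least $1/2$. Thus every $S$ has a matched partner $\Phi(S)$.

Identify sets with sign vectors, and let $f_j$ be the $j$th coordinate of $\Phi$. Let $1-\delta_j$ be its Fourier weight on level one. Take $S$ uniform, and obtain $S'$ by flipping each coordinate independently with probability $3/4$. Then
\[
\E f_j(S)f_j(S')=\sum_A\big(-\tfrac12\big)^{|A|}\hat f_j(A)^2\geq-\tfrac12+\tfrac38\delta_j .
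\]
By \eqref{eq:iso}, the mean over $j$ of the left side is $\approx-\frac12$. So the mean of $\delta_j$ is $O(\epsilon)$. The Friedgut--Kalai--Naor theorem \cite{FKN} states that a Boolean function with level-one weight $1-\delta$ agrees with a coordinate or its negative outside a fraction $O(\delta)$ of the cube. Let $\psi(j)$ be this coordinate for $f_j$.

Now fix any $S$ and use \eqref{eq:four} again. Up to $O(\epsilon N)$ elements,
\[
\Phi(S)=\big(\Phi(S_1)\cap\Phi(S_2)\big)\cup\big(\Phi(S_1^c)\cap\Phi(S_2^c)\big).
\]
Replacing each $f_j$ by its signed coordinate changes the right side by $O(\epsilon N)$ elements in expectation. The result is exactly $\psi^{-1}(S)$, whatever the signs. Hence $\|\Phi(S)\triangle\psi^{-1}(S)\|\approx0$ for every $S$.

Taking $S=\psi([N])$ shows that $\|\psi([N])\|\approx1$. We can therefore make $\psi$ a permutation by changing $O(\epsilon N)$ values. Finally, \eqref{eq:iso} shows that every partner of $S$ is close to $\Phi(S)$.
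\end{IEEEproof}

Represent the two kernels of $Q$ by independent random pure strategies $\sigma_1,\sigma_2$. Let $\omega$ encode $(\sigma_1,Z^n)$, together with $n$ and the parameters. For the rest of this section, $X,B,E,T$ refer to all $N$ cells of the $n$ stages. Let $\mc G$ be the event that
\begin{enumerate}
\item[(a)] the average score exceeds $1-\lambda/2$;
\item[(b)] at most $\eta n$ claims are wrong;
\item[(c)] $\KC(B_T)\geq\frac14-\eta$.
\end{enumerate}
We first prove that, for large $n$,
\begin{equation}\label{eq:ld}
Q(\mc G)\leq2^{-Rn}.
\end{equation}

By counting, $\KC(X)<1-\eta$ has probability at most $2q^{-\eta N}\leq2^{-2Rn}$. So fix $\sigma_1,\sigma_2,Z^n$ and $X=x$ with $\KC(x)\geq1-\eta$. This fixes $B=b$, and only the uniform dice remain random. It suffices to show that $\mc G$ has conditional probability at most $2^{-2Rn}$. Suppose that it is larger.

\emph{Step 1: on $\mc G$, the pair $(E,T)$ is $O(\eta)$-matched.}
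The dice cost $O(\eta)$ to describe, by \eqref{eq:par}. The dice, $x_E$ and $\omega$ determine all claims. By (b), correcting the wrong claims costs $O(\eta)$. Thus $\KC(b_T\mid x_E)=O(\eta)$. Since $\KC(x_E)\leq\frac14+O(\eta)$, condition (c) and the chain rule give $\KC(x_E\mid b_T)=O(\eta)$.

\emph{Step 2: many sets are matched.}
Let $\hat E\supseteq E$ consist of the first half of each block in the ordering given by the die. Draw $h$ copies of the sequence of dice, conditionally independent given a common $\hat E$. By Jensen's inequality, all copies lie in $\mc G$ with probability at least $2^{-2hRn}$.

Condition on $\hat E$, the past of a copy and its current label. In each block, this copy reads a uniform subset of $\hat E$ of relative size at least $1/4$. Hence any fixed $k$ cells of $\hat E$ are missed by all copies with probability at most $(3/4)^{hk}$. The probability that more than $\theta N$ cells of $\hat E$ are missed is at most $2^N(3/4)^{5N}\leq2^{-N}$.

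Taking the union of the $h$ pairs, we find that $\hat E$ has an $O(\theta)$-matched partner with probability at least $2^{-2hRn-1}$. The set $\hat E$ is uniform on a family of density at least $(m+1)^{-N/m}$. By \eqref{eq:par}, the sets with such a partner have density at least $e^{-\theta^2N}$. Lemma \ref{le:rigid} gives a permutation $\psi$, which does not depend on the dice, such that
\begin{equation}\label{eq:psi}
\|T\triangle\psi^{-1}(E)\|=O(\theta)\quad\text{on }\mc G .
\end{equation}

\emph{Step 3: two exceptional events.}
For each cell $i$, join the displayed block containing $i$ to the stored block containing $\psi(i)$. This gives an $m$-regular bipartite multigraph. By K\H{o}nig's theorem it splits into $m$ perfect matchings. Each matching defines permutations $(\pi_s)$ of $[n]$: put $\pi_s(t)=t'$ if block $(s,1)$ of stage $t$ is matched to block $(s,1)$ of stage $t'$, and extend arbitrarily.

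Fix a matching and $u,u'\in\Sigma^r$. Call $t$ a \emph{collision} if $t\cdot u\neq t\cdot u'$ but $l_{t\cdot u}=l_{t\cdot u'}$. The pairs $\{t\cdot u,t\cdot u'\}$ with distinct ends form a multigraph of degree at most two. Any $k$ of its edges thus impose at least $k/2$ independent equalities. So more than $\beta n$ collisions occur with probability at most $2^n\Lambda^{-\beta n/2}\leq2^{-3Rn}$.

Next, let $z^E(i)$ and $z^T(i)$ be the densities of $E$ and $T$ in the block containing $i$. Choose signs $\epsilon_i=\pm1$ that are constant on displayed blocks. Apply Hoeffding's bound for sampling without replacement \cite{Hoe} to one stored block after another, given the past and the current label. For real $\rho$, it yields
\[
\E\exp\Big(\rho\sum_i\epsilon_i\big(\mathbf 1_{\psi(i)\in E}-z^E(\psi(i))\big)\Big)\leq e^{\rho^2N/8}.
\]
A union bound over the signs shows that
\begin{equation}\label{eq:samp}
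\sum_{\text{displayed blocks }A}\Big|\sum_{i\in A}\big(\mathbf 1_{\psi(i)\in E}-z^E(\psi(i))\big)\Big|\leq\theta N
\end{equation}
except with probability $2^{N/m}e^{-2\theta^2N}\leq2^{-3Rn}$.

The exceptional events have total probability at most $(1+m|\Sigma|^{2r})2^{-3Rn}<2^{-2Rn}$. Fix an outcome in $\mc G$ that avoids all of them.

\emph{Step 4: the records follow a matching.}
By \eqref{eq:z}, $\sum_iz^T(i)^2=\sum_iz^E(i)^2$. Since $z^T$ is constant on displayed blocks, \eqref{eq:psi} and \eqref{eq:samp} give
\[
\sum_i\big(z^T(i)-z^E(\psi(i))\big)^2=2\sum_iz^T(i)\big(z^T(i)-z^E(\psi(i))\big)=O(\theta N).
\]
So only a fraction $O(\theta/\zeta^2)$ of the edges join blocks of different densities. By the choice of $\theta$, some matching has at most $\beta n$ such edges.

Use the permutations of this matching. A density determines $(s,d,j)$. Hence, at all but $\beta n$ stages $t$, each claimed record $d_s$ is the record of stage $t\cdot s$. By induction on the length of words, all but $|\Sigma|^r\beta n$ stages satisfy $y_t(u)=l_{t\cdot u}$ for every $u\in\Sigma^r$. After at most $|\Sigma|^{2r}\beta n$ collisions are also removed, the score equals $\tau((t\cdot u)_{u\in\Sigma^r})$. The average score is thus at most
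\[
1-\lambda+2|\Sigma|^{2r}\beta=1-\lambda/2 .
\]
This contradicts (a) and proves \eqref{eq:ld}.

\emph{Step 5: change of measure.}
Assume $D<\infty$. Extend $P$ to $(\sigma_1,\sigma_2)$ by using their conditional law under $Q$ given $F^n$. The divergence remains $D$. Data processing and \eqref{eq:ld} give $P(\mc G)\leq(D+1)/(Rn)$. Condition (b) fails with probability at most $\bar w/\eta\leq q\bar w$.

Let $p_c$ be the probability under $P$ that (c) fails. Counting short descriptions gives
\[
H(B_T\mid\omega)\leq\tfrac N4\log q+N+2-p_c\,\eta N\log q .
\]
Under $Q$, the strategy $\sigma_1$ is independent of $(B,Z^n)$. So $I(\sigma_1;B,Z^n)\leq D$ under $P$. As $H(T)\leq N$,
\[
H(B_T\mid\omega)\geq\tfrac N4\log q-\Delta-D-N .
\]
Thus $p_c\leq(\Delta+D+2N+2)/(\eta N\log q)$. By \eqref{eq:par}, both $\eta M$ and $\eta\log q$ are at least $R$, so the denominator is at least $Rn(M+\log q)/2$. The sum of these three probability bounds controls the probability of (a), and \eqref{eq:conv} follows.\hfill$\blacksquare$

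\section{Application to games}

\subsection{Tests, core moves and bets}

\begin{lemma}\label{le:test}
An algorithm maps each Turing machine to a test and a rational $\lambda\in(0,1)$. If the machine halts, some permutations have value $1$. Otherwise all permutations have value at most $1-\lambda$.
\end{lemma}

\begin{IEEEproof}
Start from Theorem \ref{th:bclv}. Let $\Sigma$ consist of $\Sigma_0$, formal inverses $\bar s$ and a padding letter $e$. Pad the words of $\mc W$ to a common length $r\geq2$. Give a family $y$ the score zero unless
\[
y(se^{r-1})=y(ese^{r-2})\quad\text{and}\quad y(s\bar se^{r-2})=y(e^r)\qquad(s\in\Sigma_0).
\]
If these equalities hold, give it the score $\tau_0(\{u\in\mc W:y(u)=y(e^r)\})$. An action of value $1$ gives permutations of value $1$, with $\pi_e$ the identity.

Conversely, let $(\pi_s)$ have value $1-\epsilon$. Multiply permutations from left to right, and use the normalized Hamming distance, which is invariant on both sides. Then $\pi_s\pi_e$ is within $\epsilon$ of $\pi_e\pi_s$, and $\pi_s\pi_{\bar s}$ is within $\epsilon$ of $\pi_e^2$. Define an action of the free group by $\pi'_s=\pi_s\pi_e^{-1}$. Each $(\pi'_s)^{\pm1}$ commutes with $\pi_e$ up to $\epsilon$, and $\pi_{\bar s}$ is within $2\epsilon$ of $(\pi'_s)^{-1}\pi_e$. So for $u\in\mc W$, the permutation of the padded word is within $2r^2\epsilon$ of $\pi'_u\pi_e^r$. The action therefore has value at least $1-(1+2r^2|\mc W|)\epsilon$. Take $\lambda=\lambda_0/(1+2r^2|\mc W|)$.
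\end{IEEEproof}

We apply Theorem \ref{th:code} to this test. The integer $R$ is a sufficiently large absolute constant times $\lceil(1+C)/\lambda\rceil$, with $C=0$ for Theorem \ref{th:two}.

In both games, the \emph{core move} of player 1 is $(c,\xi,\alpha)$, where $\alpha\in\Z_q^{M/4}$ is a pad. The core move of player 2 is $(B,X)$. The public signal includes
\[
Y=X_E+\alpha,
\]
where only the symbols of $X_E$ are listed, in the natural order of the cells. Player 1 can thus recover $X_E$. In \emph{honest play}, $\xi,\alpha,X$ are fresh and uniform, and $c,B$ follow the honest scheme.

A \emph{bet on $U$ given $V$} is an optional component of an action. It specifies a guess of $U$ for each value of $V$. It pays $\#(V)-1$ if the guess is right and $-1$ otherwise, where $\#(V)$ is the number of values that the rules allow for $U$ given $V$. Bets never affect $\daleth$. Define the deficiency
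\[
\df(U\mid V,\mc I)=\E\log\#(V)-H(U\mid V,\mc I)\geq0 .
\]
Further conditioning can only increase it. If $U$ is uniform given $V$ and the bettor's information, every bet has mean zero, and we call it \emph{fair}. A player who guesses the most likely value given $(V,\mc I)$ has a mean gain $\gamma\geq0$. Jensen's inequality gives
\begin{equation}\label{eq:bet}
\df(U\mid V,\mc I)\leq\log(1+\gamma)\leq2\gamma .
\end{equation}

Given the law $P$ of a play, we always take for $Q$ the isolated law with kernels $P(c_t\mid\mc H^1_{t-1})$ and $P(B_t\mid\mc H^2_{t-1})$, extended arbitrarily to null histories. The chain rule gives
\begin{align}
D={}&\sum_t\big[H(c_t\mid\mc H^1_{t-1})+H(B_t\mid\mc H^2_{t-1})-H(c_t,B_t\mid F^{t-1})\big]\nonumber\\
&+\sum_t\df(\xi_t,X_t,Z_t\mid F^{t-1},c_t,B_t).\label{eq:D}
\end{align}
All summands are nonnegative. If $V_t$ is a function of $(c_t,B_t)$, then $\sum_t\df(Z_t\mid V^t,Z^{t-1})\leq D$. Expanding $H(V^n,Z^n)$ therefore gives
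\begin{equation}\label{eq:causal}
H(V^n\mid Z^n)\geq\sum_tH(V_t\mid V^{t-1},Z^{t-1})-D .
\end{equation}
Below we omit the index $t$ from current stage variables. We first use rational utilities and rescale them at the end.

\subsection{Three players: proof of Theorem \ref{th:three}}

Players 1 and 2 choose core moves. Player 3 chooses a pad $\rho$ in a cyclic group large enough to encode $(c,B,\xi,X_{E^c})$. The public signal is
\[
\big(Y,\ (c,B,\xi,X_{E^c})+\rho\big).
\]
Player 3 may bet on $B_T$ given $T$, and on $(\xi,Y,X_{E^c})$ given $(c,B)$. With $L=qRM$, her utility is
\[
u_3=\text{gains from bets}+Lw-\tau .
\]

Suppose that the machine halts and that players 1 and 2 play honestly. The pad $\alpha$ hides the read symbols until they are displayed, so the first bet is fair. The second is fair because $\xi,\alpha,X$ are fresh. Whatever player 3 does, $\bar u_3$ tends to a limit at most $-1+\lambda/16$.

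Suppose that the machine does not halt. Fix the encoder and the strategies of players 1 and 2. Player 3 uses uniform pads and the most likely guesses given her history $\mc I_{t-1}$. This defines her strategy by induction on $t$, even if the encoder reacts to it. Let $\gamma_t$ be her mean gain from both bets, and let $\delta_t,\delta'_t$ be the corresponding deficiencies. Let $Z_t$ consist of the signal and the broadcast bits. Let $\Theta_t$ be the complete history.

The first sum in \eqref{eq:D} vanishes. The second component of the signal is uniform given the past and the core moves, and at most $nC$ bits are broadcast. Hence
\[
D\leq nC+\sum_t\df(\xi,\alpha,X\mid\Theta_{t-1},c,B).
\]
We bound this sum by an entropy balance of the kind used in \cite{GT}. Expand $0\leq H(\Theta_n)-H(\mc I_n)$ stage by stage. The actions of player 3 contribute zero, and the broadcast contributes at most zero. We obtain
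\begin{align*}
0\leq\sum_t\big[&-I(c,B;\Theta_{t-1}\mid\mc I_{t-1})+H(\xi,\alpha,X\mid\Theta_{t-1},c,B)\\
&-H(\xi,Y,X_{E^c}\mid\mc I_{t-1},c,B)\big].
\end{align*}
The last two terms add up to
\[
\tfrac M4\log q-\df(\xi,\alpha,X\mid\Theta_{t-1},c,B)+\delta'_t .
\]
Given $\Theta_{t-1}$, the claim and $B$ are independent. So $H(B_T\mid\Theta_{t-1},T)=H(B_T\mid\Theta_{t-1},c)$, which Fano's inequality bounds by $1+L\,\E w_t$. Therefore
\[
I(c,B;\Theta_{t-1}\mid\mc I_{t-1})\geq I(B_T;\Theta_{t-1}\mid\mc I_{t-1},T)\geq\tfrac M4\log q-\delta_t-1-L\,\E w_t .
\]
With \eqref{eq:bet}, these relations give
\[
D\leq n(C+1+2\bar\gamma+L\bar w).
\]
Also, \eqref{eq:causal} with $V=B_T$ gives $\Delta\leq D+2n\bar\gamma$. By \eqref{eq:conv} and the choice of $R$,
\[
\bar\tau\leq1-\lambda/4+\bar\gamma+L\bar w ,
\]
that is, $\bar u_3\geq-1+\lambda/4$. Add $1-\lambda/4$ to $u_3$, and multiply by an integer at least $8/\lambda$ that clears denominators.\hfill$\blacksquare$

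\subsection{Two players without an encoder: proof of Theorem \ref{th:two}}

\emph{The game.}
Let $\Omega$ be the number of pairs of core moves. Put $J=2^{\Omega^4}$ and $p=|\Sigma|q^M$. Besides a core move, player $k$ chooses a \emph{probe} $\phi_k$, which is a function from the opponent's core moves to $[J]$. The public signal is
\[
Z=(Y,W_1,W_2),\qquad W_1=\phi_1(B,X),\quad W_2=\phi_2(c,\xi,\alpha).
\]
Constant probes are free. A nonconstant probe of player 1 that depends only on $B$ has price $1$. Every other probe has price $p$. Four bets are available, and their gains are multiplied by the stakes shown.
\begin{center}
\begin{tabular}{c|c|l|c}
Bet&Player&Object&Stake\\\hline
(i)&1&$B_{T^c}$ given $B_T$&$1$\\
(ii)&1&$(X,W_2)$ given $B$&$p$\\
(iii)&2&$T$ given $(d_s)_s$&$1$\\
(iv)&2&$(\xi,\alpha,W_1)$ given $c$&$p$
\end{tabular}
\end{center}
A player who bets or uses a nonconstant probe is \emph{active}. Choose an integer $L$ larger than $qR$, than $\log|\mc A|$, and than twice the largest total gain from bets in one stage. The utilities are
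\begin{align*}
u_1&=\text{her gains}-\text{her price}-L\,\mathbf 1_{2\text{ is active}}-Lw,\\
u_2&=\text{his gains}-\text{his price}-L\,\mathbf 1_{1\text{ is active}}+\tau .
\end{align*}

\emph{The halting case.}
Let both players play honestly, make no bets, and use constant probes with fresh uniform values. The sum utility tends to a limit at least $1-\lambda/16$. We check that no deviation is profitable. Against an honest opponent, bets (ii) and (iv) are always fair.

Consider player 1 at a stage after the first round, and suppose that she paid $p$ at none of its parents. Whatever she did earlier, she knows exactly $M/4$ displayed symbols, and the others are independent and uniform. If $T$ is the set that she knows, bet (i) is fair. Otherwise her claim is wrong with probability at least $1/2$, which costs more than the bet can win. In the first round, all claims are equally likely to be wrong and bet (i) is fair.

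Player 2 cannot affect the score. Unless he paid $p$ at a parent, the pads hide the orderings that determine $T$, so bet (iii) is fair.

Finally, each stage is a parent of at most $|\Sigma|$ later stages. At each of them, bet (i) or (iii) wins at most $q^M$. The price $p$ is paid earlier and covers these gains. The profile is therefore a Nash equilibrium for every horizon and every discount factor.

\emph{The nonhalting case.}
Fix any profile. Let $a_t$ be the probability that some player is active or the claim is wrong at stage $t$. Let $\Pi_{k,t}$ be the probe of player $k$ if it is nonconstant, and a blank otherwise. Put $\Pi_t=(\Pi_{1,t},\Pi_{2,t})$. Then $H(\Pi_t)\leq1+La_t$.

The history with bets erased is $\Theta_t=(F^t,\Pi^t)$. The probability of a full history is a product of one factor for each player, and summing over bets preserves this form. Thus, given $\Theta_{t-1}$, the players draw their pairs (core move, probe) independently. The law used by player $k$ depends only on $(\mc H^k_{t-1},\Pi_k^{t-1})$.

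\emph{Step 1: undetectable probing.}
Suppose that player $k$ has drawn a core move and that the strategy calls for a constant probe. Let $\mu_t$ be the conditional law of that constant. Fix a \emph{target}: either the opponent's core move or, for player 1, the word $B$.

Instead of using a constant, the player can draw an independent sample from $\mu_t$ for each possible value of the target, and use the resulting function as a probe. Then $W_k$ still has law $\mu_t$, independently of the opponent's action. The player continues as if the probe had been the constant $W_k$. The simulated history $\Theta_n$ and the opponent's play have exactly their original joint law. Yet the player learns the target whenever the samples are distinct.

We consider six deviations. In each, the deviator drops the original bets and makes one bet, using the most likely guess.
\begin{itemize}
\item In two of them, a player uses (ii) or (iv) to guess the opponent's $W_k$ from $Z^{t-1}$, and guesses the other components uniformly at random.
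\item In one, player 2 makes bet (iii), using $(B^t,Z^{t-1})$.
\item In one, player 1 probes $B$ undetectably and makes bet (i).
\item In two, a player probes the opponent's core move undetectably and makes bet (ii) or (iv).
\end{itemize}
None depends on $n$. Let $\bar\gamma_1,\dots,\bar\gamma_6$ be their gains before multiplication by the stakes, and put
\[
\kappa=1+L\bar a+\bar\gamma_1+\dots+\bar\gamma_6 .
\]

\emph{Step 2: the probes rarely miss.}
The first two deviations and \eqref{eq:bet} give $\sum_t\df(W_k\mid Z^{t-1})=O(\kappa n)$. All core moves together with $\Pi^n$ have entropy at most $n\log\Omega+\kappa n$. By the chain rule, conditioning on them increases the sum by at most this amount. They include all the further variables on which $\mu_t$ is conditioned.

A law on $[J]$ with an atom of mass $\nu$ has deficiency at least $\nu\log J-1$. Writing $\max\mu_t$ for the largest atom, taken to be zero when the original probe is nonconstant, we get
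\[
\sum_t\E\max\mu_t=O(\kappa n\log\Omega)/\log J .
\]
Say that a probing deviation \emph{misses} if the original probe is nonconstant or two samples coincide. At stage $t$ this has probability at most $a_t+\Omega^2\,\E\max\mu_t$. Let $\Psi_t$ consist of the simulated $\Pi_t$ and, in case of a miss, the target. Since $\log J=\Omega^4$,
\[
\sum_tH(\Psi_t)=O(\kappa n).
\]

Let $\mc I_t$ be the deviator's information after stage $t$, and let the bet be on $U_t$ given $V_t$. In each probing deviation, $(U_t,V_t)$ is a function of $(\mc I_t,\Psi_t)$. Hence
\[
\sum_tI(U_t;\Psi^n\mid V_t,\mc I_{t-1})\leq\sum_t\big[I(\mc I_t;\Psi^n\mid\mc I_{t-1})+H(\Psi_t)\big]=O(\kappa n).
\]
So we may add $\Psi^n$ to the conditioning in \eqref{eq:bet} at a total cost $O(\kappa n)$. This restores all past targets. The last four deviations therefore show that each of the following sums is $O(\kappa n)$ under the original profile:
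\begin{gather}
\sum_t\df(X,W_2\mid B,\Theta_{t-1},\Pi_t),\qquad\sum_t\df(\xi,\alpha,W_1\mid c,\Theta_{t-1},\Pi_t),\label{eq:dice}\\
\sum_t\df(B_{T^c}\mid B_T,B^{t-1},Z^{t-1}),\qquad\sum_t\df(T\mid(d_s)_s,B^t,Z^{t-1}).\label{eq:out}
\end{gather}

\emph{Step 3: the bound on $D$.}
By conditional independence given $\Theta_{t-1}$, the first sum in \eqref{eq:D} is at most
\[
\sum_t\big[I(c_t;\Pi^n\mid\mc H^1_{t-1})+I(B_t;\Pi^n\mid\mc H^2_{t-1})\big]\leq2H(\Pi^n).
\]
In the second sum, condition also on $\Pi^t$. Given $c$, the variables $(\xi,X,Z)$ are in bijection with $(\xi,\alpha,W_1,X,W_2)$. If both probes are constant, the two players' variables are independent, so the deficiency splits into the two terms of \eqref{eq:dice}. Otherwise it is at most $\log|\mc A|\leq L$. Thus $D=O(\kappa n)$.

\emph{Step 4: the bound on $\Delta$.}
Fix $t$, and let $\delta_t,\delta'_t$ be the two deficiencies in \eqref{eq:out}. Let $\nu_i$ be the conditional probability of the symbol displayed in cell $i$, given $B^{t-1},Z^{t-1}$ and the earlier cells of $B_t$. Put $g_i=\log(1+q\nu_i)\in[0,\log2q]$. Then
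\[
\df(B_t\mid B^{t-1},Z^{t-1})\leq\E\sum_ig_i .
\]
The product over $i\notin T$ of $(1+q\nu_i)/(2q)$ is a probability law for $B_{T^c}$ given $B_T$ and the past. Gibbs' inequality gives
\[
\E\sum_{i\notin T}g_i\leq\delta_t+M .
\]

Now condition on $(d_s)_s,B^t,Z^{t-1}$, which fixes the $g_i$. Put $f(T)=\sum_{i\in T}g_i/\log2q$. Let $T'$ be uniform with the prescribed block sizes. Comparison with sampling with replacement \cite{Hoe} and the bound $2^x\leq1+x$ on $[0,1]$ give
\[
\log\E2^{f(T')}\leq\frac{3\log e}8\,\frac{\sum_ig_i}{\log2q}\leq\frac23\,\frac{\sum_ig_i}{\log2q}.
\]
The variational inequality for divergence now yields
\[
\E\sum_{i\in T}g_i\leq\delta'_t\log2q+\frac23\,\E\sum_ig_i .
\]
Adding the bounds on $T$ and on $T^c$, we obtain $\E\sum_ig_i\leq3(\delta_t+M+\delta'_t\log2q)$. Apply \eqref{eq:causal} with $V=B$, and note that the symbols outside $T$ carry at most $\frac34N\log q$ bits. This gives
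\[
\Delta=O\big(\kappa n(M+\log q)\big).
\]

\emph{Step 5: the equilibrium conditions.}
By \eqref{eq:conv} and $L\geq qR$, every profile satisfies
\begin{equation}\label{eq:final}
\bar\tau\leq1-\lambda/2+O(\kappa)/R\qquad(n\geq n_0).
\end{equation}
This inequality is affine in the stage averages. A discounted average is a convex combination of $n$-stage averages, and the weight of $n<n_0$ tends to zero with patience. So \eqref{eq:final} also holds for discounted averages, with an additive error that vanishes uniformly over profiles.

The choice of $L$ gives $\bar u_1+\bar u_2\leq\bar\tau-L\bar a/2$. Consider an $\epsilon$-equilibrium with $\epsilon\leq1$ and nonnegative sum utility. Then $L\bar a\leq2$, so each player's original bets gain at most $1$.

The six deviations do not change the law of the score, of $w$, or of the opponent's activity. In each, the extra price is at most the stake. The equilibrium condition thus gives $\text{stake}\cdot(\bar\gamma_i-1)\leq2$, whence $\bar\gamma_i\leq3$ and $\kappa\leq21$. By \eqref{eq:final} and the choice of $R$, the sum utility is at most $1-\lambda/4$.

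Subtract $1-\lambda/4$ from $u_2$. Then multiply both utilities by an integer at least $8/\lambda$ that clears denominators.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:main}}

Let $K=2$ and $C_0=0$. By Theorem \ref{th:two}, the maximum of $v_1+v_2$ over the region is at least $1$ if the machine halts, and at most $0$ otherwise.

Let $K=3$, and fix an integer $C\geq C_0$. In the game of Theorem \ref{th:three}, honest play is an equilibrium when the machine halts, since all three players are then indifferent. So the maximum of $-v_3$ over the region has the same gap. For $K>3$, add players with one action. In all these cases, approximating the region would decide the halting problem.

It remains to treat $K=2$ and $C_0>0$, where the usual trigger argument \cite{AS} applies. By the minimax theorem, each player can guarantee his min-max level by independent mixing. So the region lies in the polygon.

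Conversely, approximate a point of the polygon within $\epsilon$ by a periodic sequence of action profiles. The encoder sends zeros as long as this sequence is followed, and ones afterwards. After the first one, each player forever uses a mixed action that holds the opponent to his min-max level. The alarm has bounded delay. A deviation therefore gains at most $2\epsilon+o(1)$, and the point belongs to the region. The polygon is computable by linear programming.\hfill$\blacksquare$

\emph{Single-letter formulas.}
Suppose that from $\Gamma$ one could compute a description of the following kind. The region is the image, under a computable continuous map, of the distributions on a finite alphabet that satisfy finitely many non-strict inequalities between computable continuous functions, such as entropies. By compactness, one could then compute upper bounds converging to the maximum of any rational linear form on the region. The gaps above would let us certify that a machine does not halt. Hence no such description exists in the negative cases of Theorem \ref{th:main}.

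\section{Conclusion}

An encoder of any positive capacity settles the equilibrium problem for two players. Without it, or with a third player and any finite capacity, the utility region cannot be approximated by an algorithm, even when the signal is public and deterministic. The capacity needed to support a given punishment cannot be approximated either: by Theorem \ref{th:three}, one cannot distinguish games in which no capacity is needed from games in which a prescribed capacity is insufficient.

Our constructions use action sets that grow with the machine and the capacity. They leave open the case of unlimited capacity with three or more players, and the existence of a single game of this kind whose region is not computable.

\end{document}
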